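# SPARSITY AND STABILITY OF MINIMUM EFFORT CONTROLS FOR ELLIPTIC PDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed optimal control with an $L^\infty$ control cost for linear second order elliptic equations in two and three dimensions, assuming Lipschitz coefficients and $H^2$ regularity. The target is an arbitrary $L^2$ function, and nothing is assumed about the solution. The reduced optimality system is of fourth order and has no comparison principle. We prove substitutes for the support estimate and the $L^1$ contraction of the second order theory. First, the optimal adjoint state is as sparse, up to a fixed factor, as that of any control with at most half the effort. It vanishes outside a level set of a maximal function of the target, and there the state equals the target. Second, for a fixed cost parameter and all sufficiently small $q>0$, the map from target to control is Lipschitz continuous from a Calderón-type space of order two into $L^q$, uniformly in the regularization parameter. For $q>1/2$ this estimate fails already for the Laplacian.

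**Mathematics Subject Classification.** 49K20, 49K40, 35J35, 35R35, 42B25.

**Keywords and phrases.** Minimum effort, sparsity, bang-bang control, singular control, Lipschitz stability, maximal function.

## 1. Introduction

This paper deals with the minimum effort problem

$$
\begin{cases}\displaystyle\min_{u\in L^\infty}\ \frac12\|y-z\|_{L^2}^2+\frac\alpha2\|u\|_{L^\infty}^2\\[1mm] \text{s.t. } Ay=u \text{ in }\Omega,\quad y=0\text{ on }\partial\Omega\end{cases}\tag{1.1}
$$

of Clason, Ito and Kunisch [8]. Here $\Omega\subset\mathbb R^n$ with $n\in\{2,3\}$, $\alpha>0$ and $0\neq z\in L^2(\Omega)$. The second order elliptic operator $A$ has Lipschitz coefficients and is $H^2$ regular, see Assumption 2.1. The adjoint state of a control $\tilde u$ is $p(\tilde u)=A^{-*}(z-A^{-1}\tilde u)$. If $u$ is the optimal control and $c=\|u\|_{L^\infty}$ is its *effort*, then $p=p(u)$ solves

$$AA^*p+c\operatorname{sign}(p)\ni Az.\tag{1.2}$$

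On the *active set* $\mathcal A=\{p\ne0\}$ we have $|u|=c$, and outside it $y=z$ almost everywhere.

The authors of [8] expect the solutions of (1.1) to be bang-bang. They also observe that their computed regularized controls vanish on open sets, and they propose this sparsity as a subject for further study. One therefore wants to know where the active set lies and how large it is. If it does not fill $\Omega$, one also wants to know whether the control still depends stably on the data.

For the second order equation $-\Delta p+u=g$ with $u\in c\operatorname{sign}(p)$, such questions are answered by the contraction $\|u_1-u_2\|_{L^1}\le\|g_1-g_2\|_{L^1}$ of Brezis and Strauss [5], which contains the support estimate $c|\mathcal A|\le\|g\|_{L^1}$. Its proof rests on the maximum principle and does not apply to (1.2). We show that both estimates nevertheless have counterparts for (1.2), valid for every target. Below, $C$ depends only on $\Omega$ and $A$.

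*Sparsity.* Let

$$\Lambda_z(t)=\inf\big\{\,|\{p(\tilde u)\ne0\}|:\ \|\tilde u\|_{L^\infty}\le t\,\big\}$$

measure how sparse an adjoint state can be made with effort $t$. Although (1.1) is convex, it solves this nonconvex problem up to a constant and a margin in the effort:

$$\Lambda_z(c)\le|\mathcal A|\le C\frac{c}{c-t}\,\Lambda_z(t)\qquad\text{for }0\le t<c.\tag{1.3}$$

The active set can also be located from the target:

$$\mathcal A\subset\{\mathcal Nz\ge c/C\}.\tag{1.4}$$

The maximal function $\mathcal Nz$, defined in (2.4), measures two derivatives of $z$. If $Az$ is a measure, it is bounded by the Hardy–Littlewood maximal function of $Az$. For targets that no bounded control attains, the same argument gives an alternative: the control is bang-bang either for every $\alpha$ or for no sufficiently small $\alpha$. The two discontinuous targets of [8] belong to the second case, and their controls are supported in a layer of measure comparable to $\alpha^{1/5}$.

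*Stability.* There is $q_0>0$ such that the optimal controls for any two targets $z_1,z_2\in L^2(\Omega)$ satisfy

$$\|u_1-u_2\|_{L^q}\le C_q\,(1+\alpha^{-1/2})\,\|\mathcal N(z_1-z_2)\|_{L^q},\qquad 0<q\le q_0.\tag{1.5}$$

Only the difference of the targets needs any regularity, and this difference may have jumps. The estimate is uniform in the regularization parameter of [8]. It has an analogue for arbitrary convex pointwise control costs, with a constant independent of the cost. For $A=-\Delta$ it fails for every $q>1/2$. We do not determine the largest admissible $q_0$.

Compactly supported solutions of equations like (1.2) go back to Fuller [14] and to Berkovitz and Pollard [2] in one dimension, and to Bidaut-Véron [4] and Bernis [3] in several dimensions. The local energy method used for such results is presented in [1], and our Lemma 3.1 is an estimate of that kind. These works obtain an open set on which the solution vanishes from data that vanish, or are small, on an open set. Estimates (1.3) and (1.4) need no such set. Maximal functions that measure smoothness are due to Calderón [7], see also [11]. Approximations that agree with a given function outside a level set of a maximal function are classically built by Whitney extension [16, 18]. By (1.4), the exact least squares solution has this property as well.

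The published stability and error estimates for controls without a quadratic control cost typically assume a bound $|\{|p|\le\varepsilon\}|\le C\varepsilon^\kappa$ or a related growth condition [10, 12], possibly combined with a source condition on the zero set of $p$ [9, 21]. No such condition is available here, since every nonzero function in $H^2\cap H^1_0$ is the optimal adjoint state for some target. Moreover, stability of a strict minimizer under all small linear perturbations in $L^\infty$ is equivalent to the bang-bang property [13]. Estimate (1.5) identifies a class of perturbations under which all solutions are stable. We are not aware of earlier versions of (1.3)–(1.5) for a fourth order equation.

Our proofs touch the fourth root of $|p|$, or of $|p_1-p_2|$, from above by cones. This selection of points is related to the doubling lemma of [19] and to the sliding of paraboloids in [20]. The passage from contact points to a small integrability exponent follows the pattern of the $W^{2,\varepsilon}$ estimate [6, 17], with an energy estimate in place of the maximum principle.

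Section 2 contains the optimality system and the definition of $\mathcal N$. Section 3 proves the two estimates that replace the maximum principle. They are applied to sparsity and stability in Section 4, and Section 5 is devoted to examples.

## 2. Optimality system and maximal functions

We set $Y=H^2(\Omega)\cap H^1_0(\Omega)$ and make the following assumption throughout.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain. The operator

$$Ay=-\sum_{j,k=1}^n\partial_j(a_{jk}\partial_ky)+\sum_{j=1}^nb_j\partial_jy+a_0y$$

is uniformly elliptic, with Lipschitz continuous $a_{jk},b_j$ and bounded $a_0$. Both $A$ and its formal adjoint $A^*$ are isomorphisms from $Y$ onto $L^2(\Omega)$.

The last requirement holds if $\Omega$ is convex or of class $C^{1,1}$ and $0$ is not a Dirichlet eigenvalue of $A$ [15]. Unless stated otherwise, constants depend only on $\Omega$ and $A$, and $C_q$ depends on $q$ as well. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$. Functions in $Y$ are continuous on $\overline\Omega$. Since the gradient of a Sobolev function vanishes a.e. on its zero set, every $v\in Y$ satisfies

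$$Av=A^*v=0\quad\text{a.e. on }\{v=0\}.\tag{2.1}$$

In terms of the unscaled control, the regularized problem of [8] reads

$$\min_{\|u\|_{L^\infty}\le c}\ J_\beta(u,c)=\frac12\|A^{-1}u-z\|_{L^2}^2+\frac{\beta}{2c}\|u\|_{L^2}^2+\frac\alpha2c^2,\tag{$\mathcal P_\beta$}$$

where $\beta\ge0$ and the middle term is zero for $c=0$. Problem $(\mathcal P_0)$ is equivalent to (1.1). Let $|t|_\beta$ be the maximum of $\sigma t-\frac\beta2\sigma^2$ over $|\sigma|\le1$, and let $\operatorname{sign}_\beta(t)$ be the set of maximizers. This is a monotone graph. It is the set-valued sign for $\beta=0$ and the projection of $t/\beta$ onto $[-1,1]$ for $\beta>0$. We use $\operatorname{sgn}$ for the single-valued sign with $\operatorname{sgn}0=0$.

**Lemma 2.2.** *For $z\in L^2(\Omega)$, $\alpha>0$ and $\beta\ge0$, problem $(\mathcal P_\beta)$ has a unique solution. It is characterized by*

$$Ay=u,\qquad A^*p=z-y,\qquad u=c\sigma,\quad\sigma\in\operatorname{sign}_\beta(p),\qquad\alpha c=\int_\Omega|p|_\beta\,dx,\tag{OS}$$

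*with $y,p\in Y$, and $c>0$ if $z\ne0$. The solutions for data $(z_i,\alpha_i)$ and the same $\beta$ satisfy*

$$
\begin{aligned}
&|c_1-c_2|\le\alpha^{-1/2}\|z_1-z_2\|_{L^2}&&\text{if }\alpha_1=\alpha_2=\alpha,\\
&c_2\le c_1\le c_2\,\alpha_2/\alpha_1&&\text{if }z_1=z_2\text{ and }\alpha_1<\alpha_2.
\end{aligned}\tag{2.2}
$$

*If $\beta=0$ and $z\notin A^{-1}L^\infty(\Omega)$, then $c\to\infty$ as $\alpha\to0$.*

*Proof.* On the closed convex cone $\{\|u\|_{L^\infty}\le c\}\subset L^2(\Omega)\times\mathbb R$, the middle term of $J_\beta$ is convex and continuous, while the sum of the other two is strictly convex and coercive. This gives existence and uniqueness. Linearizing those two terms shows that $(u,c)$ is optimal if and only if it minimizes

$$(\tilde c\tilde\sigma,\tilde c)\mapsto\tilde c\,\Big(\alpha c-\int_\Omega\big(p\tilde\sigma-\tfrac\beta2\tilde\sigma^2\big)\,dx\Big)$$

over $\tilde c\ge0$ and $|\tilde\sigma|\le1$. This is (OS). If $c=0$, then $u=p=0$ and hence $z=0$.

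Adding the minimality conditions of two solutions gives

$$\|y_1-y_2\|_{L^2}^2+(\alpha_1c_1-\alpha_2c_2)(c_1-c_2)\le\langle z_1-z_2,y_1-y_2\rangle,\tag{2.3}$$

which implies (2.2). Finally, $A^{-1}L^\infty(\Omega)$ is dense in $L^2(\Omega)$, so for $\beta=0$ we have $y\to z$ as $\alpha\to0$. If $c$ remained bounded, a weak-$\star$ limit of the controls would attain $z$. □

For $x\in\overline\Omega$ and $r>0$ we write $B_r(x)=\{x'\in\overline\Omega:|x'-x|<r\}$. Since $\Omega$ is Lipschitz, $|B_r(x)|\ge r^n/C$ for $r\le\operatorname{diam}\Omega$. For a finite measure or an integrable function $\mu$ on $\Omega$, let $M\mu(x)=\sup_{r>0}r^{-n}|\mu|(B_r(x))$. We shall use the weak type inequality and its consequence, Kolmogorov's inequality:

$$|\{M\mu\ge t\}|\le\frac Ct\|\mu\|_{\mathcal M},\qquad\int_E(M\mu)^q\,dx\le C_q|E|^{1-q}\|\mu\|_{\mathcal M}^q\quad(0<q<1).$$

For $z\in L^2(\Omega)$ we define

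$$
\begin{aligned}
G_z(x,r)&=\inf_{\tilde y\in Y}\Big(r^{-2-n/2}\|z-\tilde y\|_{L^2(B_r(x))}+r^{-n}\|A\tilde y\|_{L^1(B_r(x))}\Big),\\
\mathcal Nz(x)&=\sup_{r>0}G_z(x,r).
\end{aligned}\tag{2.4}
$$

Thus $G_z(x,r)$ is a scaled cost of tracking $z$ on one ball. It is a seminorm in $z$, and

$$G_z(x,r)\le(s/r)^4\,G_z(x',s)\qquad\text{if }r+|x-x'|\le s.\tag{2.5}$$

In particular, $\mathcal Nz$ is lower semicontinuous. We say that $Az=\mu$ is a measure if $\langle z,A^*\phi\rangle=\int_\Omega\phi\,d\mu$ for all $\phi\in Y$. This includes the boundary condition.

**Lemma 2.3.**

(i) *For $z\in L^2(\Omega)$ and $x\in\overline\Omega$ we have $\|z\|_{L^2}\le C\mathcal Nz(x)$.*

(ii) *For $y\in Y$ we have $|Ay|\le C\mathcal Ny$ almost everywhere.*

(iii) *If $Az=\mu$ is a measure, then $\mathcal Nz\le M\mu$. Hence $\|\mathcal Nz\|_{L^q}\le C_q\|\mu\|_{\mathcal M}$ for $0<q<1$.*

*Proof.* Duality and the embedding $Y\subset L^\infty(\Omega)$ give $\|\tilde y\|_{L^2}\le C\|A\tilde y\|_{L^1}$. Taking $r=2\operatorname{diam}\Omega$ proves (i).

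Let $\psi_r$ be a standard mollifier of small radius $r$ centered at $x\in\Omega$. The identity $\langle Ay,\psi_r\rangle=\langle y-\tilde y,A^*\psi_r\rangle+\langle A\tilde y,\psi_r\rangle$ gives $|\langle Ay,\psi_r\rangle|\le CG_y(x,r)$. This proves (ii) at the Lebesgue points of $Ay$.

For (iii), let $\mu_k$ be mollifications of $\mu$, restricted to $\Omega$. Since $Y$ embeds compactly into $C_0(\Omega)$, we have $A^{-1}\mu_k\to z$ in $L^2(\Omega)$. Hence $G_z(x,r)\le r^{-n}|\mu|(B_s(x))$ for all $s>r$, and we let $s\to r$. □

## 3. Estimates without a maximum principle

In this section we consider any $v\in Y$ and $w,f\in L^2(\Omega)$ with

$$A^*v+A^{-1}w=f,\qquad vw\ge0\quad\text{a.e. in }\Omega,\tag{3.1}$$

and we set $y=A^{-1}w$. By (OS), these relations hold for $(v,w,f)=(p,u,z)$. They also hold for the difference of two solutions with the same effort. None of the constants below depends on $v$, $w$ or $f$.

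We start from a local energy estimate, whose proof is deferred to Appendix A. The Hölder seminorm of exponent $1/2$ on a set $B$ is denoted by $[\,\cdot\,]_B$.

**Lemma 3.1.** *Let (3.1) hold, let $x\in\overline\Omega$ and $r>0$, and put $e=r^{-4}\sup_{B_{2r}(x)}|v|+G_f(x,2r)$. Then*

$$\int_{B_r(x)}\big(|A^*v|^2+|v||w|\big)\,dx'\le Cr^{n+4}e^2,\qquad[v]_{B_r(x)}\le Cr^{7/2}e.\tag{3.2}$$

*Moreover, every $\tilde y\in Y$ satisfies*

$$|\tilde y(x)|\le C\big(r^{-n/2}\|\tilde y\|_{L^2(B_r(x))}+r^2\|A\tilde y\|_{L^\infty}\big).\tag{3.3}$$

### 3.1. Contact points

Let $\varphi=|v|^{1/4}$. For $\lambda>0$ we define $r_\lambda(\xi)=\varphi(\xi)/\lambda$ and the closed sets

$$
\begin{aligned}
F_\lambda&=\big\{\xi\in\overline\Omega:\ \varphi(x)\le2\varphi(\xi)+\lambda|x-\xi|\ \text{ for all }x\in\overline\Omega\big\},\\
Z_\lambda&=\big\{x\in\overline\Omega:\ \mathcal Nf(x)\le\lambda^4\big\}.
\end{aligned}
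$$

Both increase with $\lambda$. The set $F_\lambda$ is nonempty, since it contains the maximum points of $\varphi$.

We call $\xi\in F_\lambda$ *$\lambda$-regular* if $G_f(\xi,s)\le16\lambda^4$ for all positive $s\ge r_\lambda(\xi)$. By (2.5), this holds whenever some $x\in Z_\lambda$ satisfies $|x-\xi|\le r_\lambda(\xi)$.

Given $x\in\overline\Omega$, a maximizer $\xi$ of $\varphi-\lambda|\cdot-x|$ over $\overline\Omega$ is called a *$\lambda$-contact point of $x$*. Writing $r=r_\lambda(\xi)$, we obtain from maximality and the triangle inequality that

$$\xi\in F_\lambda,\qquad\varphi(x)\le\varphi(\xi),\qquad|x-\xi|\le r,\qquad\varphi\le\lambda\,(r+|\cdot-x|).\tag{3.4}$$

In particular, the $\lambda$-contact points of every $x\in Z_\lambda$ are $\lambda$-regular.

**Lemma 3.2.** *There are constants $\delta\in(0,\frac12]$, $K\ge4$ and $C_0$ with the following property. Let (3.1) hold, let $\xi$ be $\lambda$-regular, and let $r=r_\lambda(\xi)$. If $r=0$, then $\mathcal Ny(\xi)\le C_0\lambda^4$. If $r>0$, then $B=B_{\delta r}(\xi)$ and $2B=B_{2\delta r}(\xi)$ are full Euclidean balls in $\Omega$, and*

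(i) $|v-v(\xi)|\le\frac12|v(\xi)|$ *on* $2B$;

(ii) $\int_{2B}|w|\,dx\le C_0\lambda^4|B|$;

(iii) $B\subset F_{K\lambda}$;

(iv) $\mathcal Ny\le C_0\lambda^4+M(\chi_{2B}w)$ *on* $B$.

*Proof.* Let $s\ge r$ be positive. Since $\xi\in F_\lambda$, we have $\varphi\le4\lambda s$ on $B_{2s}(\xi)$. Lemma 3.1 therefore applies on $B_s(\xi)$ with $e\le C\lambda^4$. From $y=f-A^*v$ we obtain

$$G_y(\xi,s)\le G_f(\xi,s)+s^{-2-n/2}\|A^*v\|_{L^2(B_s(\xi))}\le C\lambda^4.\tag{3.5}$$

This settles the case $r=0$.

Now let $r>0$ and take $s=r$. Since $|v(\xi)|=\lambda^4r^4$, the Hölder estimate in (3.2) gives $|v-v(\xi)|\le C\delta^{1/2}|v(\xi)|$ on $2B$. We fix $\delta$ so that (i) holds. As $v$ vanishes on $\partial\Omega$, the set $2B$ does not meet $\partial\Omega$ and is a full ball. The first estimate in (3.2) yields

$$\tfrac12\lambda^4r^4\int_{2B}|w|\,dx\le C\lambda^8r^{n+4},$$

which is (ii).

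Let $x\in B$. For $x'\in2B$, (i) gives $\varphi(x')\le3^{1/4}\varphi(x)\le2\varphi(x)$. For $x'\notin2B$ we have $|x-x'|\ge\delta r$, and hence

$$\varphi(x')\le2\lambda r+\lambda|x'-\xi|\le(2+2/\delta)\,\lambda|x-x'|.$$

This proves (iii) with $K=2+2/\delta$.

Finally, for $s\le\delta r$ the choice $\tilde y=y$ in (2.4) gives $G_y(x,s)\le M(\chi_{2B}w)(x)$. For $s>\delta r$, (2.5) and (3.5) give $G_y(x,s)\le(1+1/\delta)^4G_y(\xi,s+r)\le C\lambda^4$. This proves (iv). □

### 3.2. Pointwise estimates

The first consequence concerns the case in which $|w|$ is bounded from below in terms of $|v|$.

**Theorem 3.3.** *Let (3.1) hold.*

(i) *Suppose that $|w|\ge\gamma(|v|)$ a.e. on $\{v\ne0\}$, where $\gamma:(0,\infty)\to[0,\infty)$ is nondecreasing. Then*

$$\gamma\big(\tfrac12|v(x)|\big)\le C_0\,\mathcal Nf(x)\qquad\text{whenever }v(x)\ne0.$$

(ii) *Suppose that $|w|\ge a$ a.e. on $\{v\ne0\}$ and $|w|\le b$ a.e. in $\Omega$, where $0<a\le b$. Then*

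$$a|v|\le CM(f^2)\qquad\text{and}\qquad|y|\le C\,\frac ba\,M(f^2)^{1/2}\qquad\text{in }\overline\Omega.$$

*Proof.* For (i), take $\lambda^4>\mathcal Nf(x)$ and a $\lambda$-contact point $\xi$ of $x$. This point is $\lambda$-regular, and $|v(\xi)|\ge|v(x)|>0$. On the ball $B$ of Lemma 3.2 we have $|v|\ge\frac12|v(x)|$, so

$$\gamma\big(\tfrac12|v(x)|\big)|B|\le\int_B|w|\,dx'\le C_0\lambda^4|B|.$$

It remains to let $\lambda^4$ decrease to $\mathcal Nf(x)$.

For (ii), fix $x$ and $m>M(f^2)(x)^{1/2}$, so that $G_f(x,s)\le ms^{-2}$ for all $s>0$. Define $\lambda$ and $\rho$ by $\lambda^4=a/(2C_0)$ and $m=\lambda^4\rho^2$. Let $\xi$ be a $\lambda$-contact point of $x$, and let $r=r_\lambda(\xi)$.

Suppose that $r\ge\rho$. Then $G_f(\xi,s)\le16G_f(x,2s)\le4\lambda^4$ for $s\ge r$, so $\xi$ is $\lambda$-regular. Lemma 3.2(ii) gives $a\le C_0\lambda^4=a/2$, a contradiction.

Hence $r<\rho$. By (3.4), $|v(x)|\le\lambda^4\rho^4=2C_0m^2/a$, and $\varphi\le3\lambda\rho$ on $B_{2\rho}(x)$. Lemma 3.1 now gives $\|A^*v\|_{L^2(B_\rho(x))}\le Cm\rho^{n/2}$. The same bound then holds for $y=f-A^*v$, and (3.3) yields $|y(x)|\le C(m+b\rho^2)\le Cmb/a$. Finally we let $m$ decrease to $M(f^2)(x)^{1/2}$. □

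### 3.3. Estimate in $L^q$

For differences of solutions no lower bound on $|w|$ is available. The next theorem uses only the sign condition in (3.1).

**Theorem 3.4.** *There is $q_0\in(0,\frac12]$, depending only on $\Omega$ and $A$, such that (3.1) implies*

$$\|w\|_{L^q}+\|\mathcal Ny\|_{L^q}\le C_q\|\mathcal Nf\|_{L^q}\qquad\text{for }0<q\le q_0.$$

*Proof.* All complements are taken in $\overline\Omega$.

*Step 1.* We show that there are $L\ge4$ and $\theta\in(0,1)$ such that

$$|F_{L\lambda}^c|\le(1-\theta)|F_\lambda^c|+|Z_\lambda^c|\qquad\text{for all }\lambda>0.\tag{3.6}$$

Put $K'=9+16/\delta$ and $L=KK'$. For $x_0\in F_\lambda^c$ let $x_1$ be a nearest point of $F_\lambda$, and set

$$R=|x_0-x_1|,\qquad D=B_R(x_0)\subset F_\lambda^c,\qquad E=B_{R/2}(x_0)\cap Z_\lambda.$$

We claim that

$$|E|\le C|D\cap F_{L\lambda}|.\tag{3.7}$$

We may assume that $E\neq\emptyset$. Let $r_1=r_\lambda(x_1)$.

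Suppose first that $\delta r_1\ge2R$. Then $x_1$ lies within distance $2R\le r_1$ of a point of $Z_\lambda$ and is therefore $\lambda$-regular. By Lemma 3.2(iii), $D\subset B_{\delta r_1}(x_1)\subset F_{L\lambda}$, and (3.7) follows.

Suppose now that $\delta r_1<2R$. For $x\in E$ let $\xi$ be a $K'\lambda$-contact point of $x$, and let $r=r_{K'\lambda}(\xi)$. Since $x_1\in F_\lambda$ and $|\xi-x|\le r$,

$$K'\lambda r=\varphi(\xi)\le2\lambda r_1+\lambda|\xi-x_1|\le\lambda\,(4R/\delta+2R+r).$$

By the choice of $K'$, this gives $r\le R/4$. If $r=0$, then $x=\xi\in D\cap F_{L\lambda}$. If $r>0$, we use that $\xi$ is $K'\lambda$-regular, because $x\in Z_\lambda\subset Z_{K'\lambda}$. Lemma 3.2(iii) then gives

$$B_{\delta r}(\xi)\subset B_{2r}(x)\cap F_{L\lambda}\subset D\cap F_{L\lambda},$$

so that $M\chi_{D\cap F_{L\lambda}}(x)\ge1/C$. The weak type inequality proves (3.7).

Since $R^n\le C|B_{R/2}(x_0)|$, it follows that $R^n\le C(|D\cap F_{L\lambda}|+|D\setminus Z_\lambda|)$. By Vitali's lemma, there is a disjoint family of such balls $D$ whose fivefold enlargements cover $F_\lambda^c$. Summing over it, we find a constant $\theta\in(0,1)$ with

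$$\theta|F_\lambda^c|\le|F_{L\lambda}\setminus F_\lambda|+|Z_\lambda^c|.$$

This is (3.6).

*Step 2.* Choose $q_0\in(0,\frac12]$ with $L^{4q_0}(1-\theta)<1$, and let $0<q\le q_0$. We may assume that $\mathcal Nf\in L^q(\Omega)$. We may also assume that $f\ne0$, since for $f=0$ testing (3.1) with $A^*v$ gives $v=w=0$.

For $k\in\mathbb Z$ put $\lambda_k=L^k$ and $H_k=F_{\lambda_k}\cap Z_{\lambda_k}$. Multiply (3.6) for $\lambda=\lambda_{k-1}$ by $\lambda_k^{4q}$ and sum over $k\le m$. The sums are finite because $|\Omega|<\infty$, so the first term on the right can be absorbed. Letting $m\to\infty$ gives

$$\sum_{k\in\mathbb Z}\lambda_k^{4q}|H_k^c|\le C_q\sum_{k\in\mathbb Z}\lambda_k^{4q}|Z_{\lambda_k}^c|\le C_q\int_\Omega(\mathcal Nf)^q\,dx.\tag{3.8}$$

In particular, the increasing sets $H_k$ cover $\Omega$ up to a null set. By Lemma 2.3(i), they are empty for all sufficiently negative $k$. Every point of $H_k$ is $\lambda_k$-regular.

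*Step 3.* On $\{v=0\}\cap(H_k\setminus H_{k-1})$, Lemma 3.2 gives $\mathcal Ny\le C_0\lambda_k^4$. Hence

$$\int_{\{v=0\}}(\mathcal Ny)^q\,dx\le C_q\sum_k\lambda_k^{4q}|H_{k-1}^c|.\tag{3.9}$$

For $\xi\in H_k$ with $v(\xi)\ne0$, let $D_k(\xi)$ be the ball with center $\xi$ and radius $\delta r_{\lambda_k}(\xi)/5$. Let $U_k$ be the union of these balls. The sets $U_k\setminus U_{k-1}$ cover $\{v\ne0\}$ up to a null set.

Suppose that $D_k(\xi)$ contains a point $\xi'\in H_{k-1}$. Lemma 3.2(i) gives $\varphi(\xi')\ge\varphi(\xi)/2$. Since $L\ge4$, the radius of $D_{k-1}(\xi')$ is at least twice that of $D_k(\xi)$, and so $D_k(\xi)\subset U_{k-1}$. Consequently, every ball $D_k(\xi)$ that meets $U_k\setminus U_{k-1}$ lies in $H_{k-1}^c$.

Among these balls we choose disjoint ones $D^i$ whose fivefold enlargements $5D^i$ cover $U_k\setminus U_{k-1}$. Parts (ii) and (iv) of Lemma 3.2 and Kolmogorov's inequality give

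$$\int_{U_k\setminus U_{k-1}}(\mathcal Ny)^q\,dx\le\sum_i\int_{5D^i}(\mathcal Ny)^q\,dx\le C_q\lambda_k^{4q}\sum_i|D^i|\le C_q\lambda_k^{4q}|H_{k-1}^c|.$$

We sum over $k$, add (3.9) and use (3.8). This bounds $\|\mathcal Ny\|_{L^q}$, and the bound for $w$ follows from Lemma 2.3(ii). □

**Remark 3.5.** Let $V\ge0$ be bounded and $g\in L^2(\Omega)$, and let $AA^*v+Vv=g$ with $v,A^*v\in Y$. Theorem 3.4 and Lemma 2.3(iii) give $\|Vv\|_{L^q}\le C_q\|g\|_{L^1}$ for $q\le q_0$, with a constant independent of $V$. This covers the operators $AA^*+\frac c\beta\chi_{\mathcal I}$ in the semi-smooth Newton method of [8], uniformly in $\beta$ and in the inactive set $\mathcal I$.

## 4. Properties of the optimal controls

We first treat a single solution of the unregularized problem and then compare two solutions of $(\mathcal P_\beta)$.

### 4.1. Sparsity

In this subsection $\beta=0$ and $z\ne0$. The solution of (OS) is denoted by $(u,c,y,p)$, with an index $\alpha$ where needed. By (2.1), up to null sets,

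$$\{y\ne z\}\subset\mathcal A=\{p\ne0\}\subset\{|u|=c\}.$$

The following lemma takes the place of the comparison principle.

**Lemma 4.1.** *Let $\|\tilde u\|_{L^\infty}\le t<c$ and $\tilde p\in Y$, and put $E=\{\tilde p\ne0\}$ and $f=z-A^{-1}\tilde u-A^*\tilde p$. Then*

$$c-t\le C_0\big(\mathcal Nf(x)+2c\,M\chi_E(x)\big)\qquad\text{whenever }p(x)\ne\tilde p(x).\tag{4.1}$$

*If $\tilde u\in t\operatorname{sign}(\tilde p)$, the factor $2c$ can be replaced by $2(c-t)$.*

*Proof.* Set $v=p-\tilde p$, $g=2c\chi_E\operatorname{sgn}v$ and $w=u-\tilde u+g$. Then $A^*v+A^{-1}w=f+A^{-1}g$.

We check that $w\operatorname{sgn}v\ge c-t$ a.e. on $\{v\ne0\}$. Outside $E$ this holds because $v=p$ and $u\operatorname{sgn}v=c$. On $E$ it holds because $|u-\tilde u|\le c+t$. Theorem 3.3(i) with $\gamma\equiv c-t$ and Lemma 2.3(iii) now give (4.1).

If $\tilde u=t\tilde\sigma$ with $\tilde\sigma\in\operatorname{sign}(\tilde p)$, then $u-\tilde u=t(\sigma-\tilde\sigma)+(c-t)\sigma$. Monotonicity gives $(u-\tilde u)\operatorname{sgn}v\ge-(c-t)$, so it suffices to take $g=2(c-t)\chi_E\operatorname{sgn}v$. □

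**Theorem 4.2.** *For every $z\in L^2(\Omega)\setminus\{0\}$ and $\alpha>0$, the active set of (1.1) has the following properties.*

(i) *$\mathcal A\subset\{\mathcal Nz\ge c/C_0\}$. In particular, $|\mathcal A|\le C\|Az\|_{\mathcal M}/c$ if $Az$ is a measure.*

(ii) *$\Lambda_z(c)\le|\mathcal A|\le C\dfrac{c}{c-t}\Lambda_z(t)$ for $0\le t<c$.*

(iii) *$|\mathcal A_{\alpha'}|\le C|\mathcal A_\alpha|$ for $0<\alpha'<\alpha$.*

*Proof.* For (i), take $\tilde u=\tilde p=0$ and $t=0$ in Lemma 4.1. The measure estimate follows from Lemma 2.3(iii) and the weak type inequality.

The lower bound in (ii) holds by definition. For the upper bound, let $\|\tilde u\|_{L^\infty}\le t$ and $\tilde p=p(\tilde u)$. Then $f=0$ in Lemma 4.1, and

$$\mathcal A\subset E\cup\Big\{M\chi_E\ge\frac{c-t}{2C_0c}\Big\}.$$

We apply the weak type inequality and take the infimum over $\tilde u$.

In (iii) we have $c_{\alpha'}\ge c_\alpha$ by (2.2). If equality holds, the two solutions coincide by (2.3). Otherwise we apply the last statement of Lemma 4.1 to the solution for $\alpha'$, with $(\tilde u,\tilde p,t)=(u_\alpha,p_\alpha,c_\alpha)$. This gives $\mathcal A_{\alpha'}\subset\mathcal A_\alpha\cup\{M\chi_{\mathcal A_\alpha}\ge1/(2C_0)\}$, and the weak type inequality applies again. □

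We next turn to the bang-bang property, by which we mean $|u|=c$ a.e. Let $S_z$ be the essential union of the sets $\{p(\tilde u)=0\}$ over all $\tilde u\in L^\infty(\Omega)$. This is a countable union of such sets that contains each of them up to a null set. It does not depend on $\alpha$.

**Theorem 4.3.** *Let $z\in L^2(\Omega)\setminus A^{-1}L^\infty(\Omega)$. Then $\{|u_\alpha|<c_\alpha\}\subset S_z$ up to a null set for every $\alpha>0$, and*

$$\big|S_z\setminus\{|u_\alpha|<c_\alpha\}\big|\to0\qquad\text{as }\alpha\to0.$$

*Thus $u_\alpha$ is bang-bang for every $\alpha$ if $|S_z|=0$, and for no sufficiently small $\alpha$ if $|S_z|>0$.*

*Proof.* The inclusion follows from $\{|u_\alpha|<c_\alpha\}\subset\{p(u_\alpha)=0\}$. It suffices to prove the limit with $S_z$ replaced by a single set $S=\{p(\tilde u)=0\}$. Put $t=\|\tilde u\|_{L^\infty}$, and recall that $c_\alpha\to\infty$.

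Let $x\in S\cap\Omega$ be a density point of $S$. Choose $\rho>0$ such that $|B_r(x)\setminus S|\le r^n/(4C_0)$ for $r\le\rho$. Let $\zeta$ be a smooth cutoff function that is supported in $B_\rho(x)$ and equals one near $x$. We apply Lemma 4.1 with $\tilde p=\zeta p(\tilde u)$. Then $M\chi_E(x)\le1/(4C_0)$. The function $f=A^*((1-\zeta)p(\tilde u))$ vanishes near $x$, so $\mathcal Nf(x)<\infty$. If $c_\alpha>t$ and $p_\alpha(x)\ne0$, then (4.1) gives

$$c_\alpha/2\le t+C_0\mathcal Nf(x).$$

Hence $p_\alpha(x)=0$ for all small $\alpha$. By dominated convergence, $|S\cap\mathcal A_\alpha|\to0$.

On $S\setminus\mathcal A_\alpha$ the function $p_\alpha-p(\tilde u)=A^{-*}A^{-1}(\tilde u-u_\alpha)$ vanishes. Using (2.1) twice, we obtain $u_\alpha=\tilde u$ a.e. on this set. There $|u_\alpha|\le t<c_\alpha$ once $\alpha$ is small. □

On the active set, the tracking error is controlled pointwise by that of any cheaper control.

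**Proposition 4.4.** *Let $\|\tilde u\|_{L^\infty}\le t<c$ and $\tilde y=A^{-1}\tilde u$. Then, a.e. in $\Omega$,*

$$(c-t)|p|\le CM\big(|\tilde y-z|^2\big),\qquad|y-z|\le C\frac c{c-t}M\big(|\tilde y-z|^2\big)^{1/2}.$$

*In particular, $\|y-z\|_{L^\infty}\le C\frac c{c-t}\|\tilde y-z\|_{L^\infty}$.*

*Proof.* Apply Theorem 3.3(ii) to $v=p$, $w=u-\tilde u$ and $f=z-\tilde y$, with $a=c-t$ and $b=2c$. Then use $|y-z|\le|A^{-1}w|+|f|$ and $f^2\le M(f^2)$ a.e. □

### 4.2. Stability

**Theorem 4.5.** *Let $\beta\ge0$ and $0<q\le q_0$. For $i=1,2$, let $(u_i,c_i)$ solve $(\mathcal P_\beta)$ with data $z_i\in L^2(\Omega)$ and $\alpha_i>0$, and let $y_i=A^{-1}u_i$. Then*

$$\|u_1-u_2\|_{L^q}+\|\mathcal N(y_1-y_2)\|_{L^q}\le C_q\big(\|\mathcal N(z_1-z_2)\|_{L^q}+|c_1-c_2|\big),$$

*where $C_q$ is independent of $\beta$ and of the data. The right-hand side is bounded by*

$$
\begin{aligned}
&C_q(1+\alpha^{-1/2})\|\mathcal N(z_1-z_2)\|_{L^q}&&\text{if }\alpha_1=\alpha_2=\alpha,\\
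&C_q\,c_2\,(\alpha_2-\alpha_1)/\alpha_1&&\text{if }z_1=z_2\text{ and }\alpha_1<\alpha_2.
\end{aligned}
$$

*Proof.* Put $v=p_1-p_2$ and $w=c_1(\sigma_1-\sigma_2)$. Then $vw\ge0$ by the monotonicity of $\operatorname{sign}_\beta$. Moreover, $u_1-u_2=w+(c_1-c_2)\sigma_2$, so that

$$A^*v+A^{-1}w=z_1-z_2-(c_1-c_2)A^{-1}\sigma_2.$$

Since $\mathcal N(A^{-1}\sigma_2)\le M\sigma_2\le C$, the first estimate follows from Theorem 3.4. The other two follow from (2.2) and Lemma 2.3(i). □

The controls are bounded, and therefore

$$\|u_1-u_2\|_{L^1}\le(c_1+c_2)^{1-q}\|u_1-u_2\|_{L^q}^q.$$

For every target in $L^2(\Omega)$, the control is thus locally Hölder continuous in $L^1(\Omega)$, with exponent $q_0$, both with respect to $\alpha$ and with respect to perturbations measured by $\|A(z_1-z_2)\|_{\mathcal M}$.

**Remark 4.6.** Replace the control cost in (1.1) by $\int_\Omega j(x,u(x))\,dx$, where $j(x,\cdot)$ is convex and may take the value $+\infty$. If $u_1,u_2\in L^2(\Omega)$ satisfy the optimality conditions $p_i\in\partial j(\cdot,u_i)$ a.e., then (3.1) holds for $(p_1-p_2,u_1-u_2,z_1-z_2)$. Hence

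$$\|u_1-u_2\|_{L^q}\le C_q\|\mathcal N(z_1-z_2)\|_{L^q},\qquad0<q\le q_0,$$

with $C_q$ independent of $j$. This includes box constraints, $L^1$ costs and controls that act on a subdomain.

In [8] the regularized controls are shown to converge, without a rate. Applying Theorem 3.4 to translates gives a rate for piecewise smooth targets.

**Corollary 4.7.** *Let $A$ have constant coefficients. Let $\Gamma\supset\partial\Omega$ be closed, put $d=\operatorname{dist}(\cdot,\Gamma)$ on $\Omega$, and assume that $|\{d<s\}|=O(s)$. Let $z\in L^2(\Omega)\setminus\{0\}$ satisfy $Az\in H^1(\Omega\setminus\Gamma)$. Then, for fixed $\alpha$, the solutions $u_\beta$ of $(\mathcal P_\beta)$ and $u$ of (1.1) satisfy*

$$\|u_\beta-u\|_{L^2}=O(\beta^\kappa)\qquad\text{as }\beta\to0,$$

*where $\kappa>0$ depends only on $\Omega$ and $A$.*

*Proof.* In this proof $C$ may also depend on $z$, $\Gamma$ and $\alpha$. Extend $u$ by zero, and write $\tau_hu=u(\cdot+h)-u$. For small $h\neq0$ put $s=|h|^{1/9}$. Choose a smooth $\zeta$ with values in $[0,1]$ that vanishes on $\{d<s\}$, equals one on $\{d>2s\}$, and satisfies $|D^k\zeta|\le Cs^{-k}$ for $k\le4$.

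Since $AA^*p=Az-u$ in $\Omega\setminus\Gamma$, interior regularity gives $\|p\|_{H^4(\{d>s/2\})}\le Cs^{-4}$. The functions $v=\zeta\tau_hp$ and $w=\zeta\tau_hu$ satisfy $vw\ge0$ and

$$g:=AA^*v+w=\zeta\tau_hAz+[AA^*,\zeta]\tau_hp.$$

The commutator has order three and coefficients bounded by $Cs^{-4}$, so $\|g\|_{L^1}\le C|h|s^{-8}=Cs$. Theorem 3.4 with $f=A^{-1}g$ and the bound $|w|\le2c$ give $\|w\|_{L^1}\le Cs^{q_0}$. With $\vartheta=q_0/9$ we conclude that

$$\|\tau_hu\|_{L^1(\mathbb R^n)}\le\|w\|_{L^1}+Cs\le C|h|^\vartheta.$$

The mollification $u^\varepsilon$ of $u\chi_{\{d>2\varepsilon\}}$ with radius $\varepsilon$ therefore belongs to $Y$ and satisfies $\|u-u^\varepsilon\|_{L^1}\le C\varepsilon^\vartheta$ and $\|A^*u^\varepsilon\|_{L^2}\le C\varepsilon^{-2}$.

The optimality of $(u,c)$ for $J_0$ and of $(u_\beta,c_\beta)$ for $J_\beta$ gives

$$\|y_\beta-y\|_{L^2}^2+\alpha|c_\beta-c|^2\le2\big(J_0(u_\beta,c_\beta)-J_0(u,c)\big)\le\beta\Big(\frac{\|u\|_{L^2}^2}c-\frac{\|u_\beta\|_{L^2}^2}{c_\beta}\Big).$$

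Hence $\|y_\beta-y\|_{L^2}+|c_\beta-c|\le C\beta^{1/2}$ and $\|u_\beta\|_{L^2}^2\le\|u\|_{L^2}^2+C\beta^{1/2}$. It follows that

$$
\begin{aligned}
\|u_\beta-u\|_{L^2}^2&\le2\langle u-u^\varepsilon,u-u_\beta\rangle+2\langle A^*u^\varepsilon,y-y_\beta\rangle+C\beta^{1/2}\\
&\le C\big(\varepsilon^\vartheta+\varepsilon^{-2}\beta^{1/2}\big).
\end{aligned}
$$

The choice $\varepsilon=\beta^{1/6}$ gives $\kappa=\vartheta/12$. □

## 5. Examples

We first consider the convection-diffusion operator $A=-\nu\Delta+b\cdot\nabla$, with constant $\nu>0$ and $b\in\mathbb R^n$, and targets

$$z=\sum_{i=1}^ma_i\chi_{D_i}.\tag{5.1}$$

Here $m\ge1$, $a_i\ne0$, and the $D_i\Subset\Omega$ are smooth domains with pairwise disjoint boundaries. The targets $z_1$ and $z_2$ of [8] have this form. Let $\Gamma=\bigcup_i\partial D_i$ and $d=\operatorname{dist}(\cdot,\Gamma)$. In Proposition 5.1 and Remark 5.2, constants may depend on $z$. The symbol $\asymp$ denotes upper and lower bounds up to such constants.

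**Proposition 5.1.** *For this operator and the target (5.1), the solution of (1.1) satisfies $u=0$ and $y=z$ on $\{d>Cc^{-1/2}\}$. As $\alpha\to0$,*

$$c\asymp\alpha^{-2/5},\qquad|\mathcal A|\asymp|\{u\ne0\}|\asymp\alpha^{1/5}.$$

*Proof.* For $r\le d(x)$ the target is constant on $B_r(x)$, and the constant is zero unless the ball lies in some $D_i$. Hence $G_z(x,r)=0$. For larger $r$ we have $G_z(x,r)\le Cr^{-2}$. Thus $\mathcal Nz\le Cd^{-2}$, and Theorem 4.2(i) shows that $p=0$ on $\{d>Cc^{-1/2}\}$. On this open set $y=z$ and $u=Ay=0$.

Proposition 4.4 with $\tilde u=0$ gives $|p|\le C/c$. Therefore

$$\alpha c=\|p\|_{L^1}\le Cc^{-1}|\mathcal A|\le Cc^{-1}|\{u\ne0\}|\le Cc^{-3/2}.\tag{5.2}$$

For the reverse inequality, let $\varrho$ be the signed distance to $\partial D_1$. Put $\phi=\eta(\varrho/s)$, where $\eta\in C_c^\infty(-1,1)$ satisfies $\eta(0)=0$ and $\eta'(0)=1$. For small $s$, the divergence theorem gives $|\langle z,A^*\phi\rangle|=\nu|a_1|\mathcal H^{n-1}(\partial D_1)/s$. On the other hand,

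$$|\langle z,A^*\phi\rangle|=|\langle p,AA^*\phi\rangle+\langle u,\phi\rangle|\le Cs^{-4}\|p\|_{L^1}+Ccs.$$

Since $z$ has a jump, $c\to\infty$ by Lemma 2.2. We may thus take for $s$ a small fixed multiple of $c^{-1/2}$, which gives $\|p\|_{L^1}\ge c^{-3/2}/C$. All terms in (5.2) are therefore comparable, and the assertions follow. □

These exponents agree with the scaling of Fuller's one-dimensional problem [14]. They predict growth of the effort by a factor $10^{2/5}\approx2.5$ per decade of $\alpha$, on average. The factors computed in [8] lie between $2.2$ and $3.0$.

**Remark 5.2.** The sparsity observed in [8] for $\beta>0$ can now be explained. Theorem 3.3(i) with $\gamma(s)=c\min(1,s/\beta)$ gives $|u|\le2C_0\mathcal Nz$ for every target and every $\beta>0$. For (5.1), it follows that $|u|<c$, and hence $u=cp/\beta$, on $\{d>d_0\}$, where $d_0=Cc^{-1/2}$.

Let $d(x)>d_0+2r$ and $P=\sup_{B_{2r}(x)}|p|$. Lemma 3.1 gives

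$$\frac c\beta\int_{B_r(x)}p^2\,dx'\le Cr^{n-4}P^2,\qquad[p]_{B_r(x)}\le Cr^{-1/2}P.$$

If $|p(x)|>P/2$, then $|p|>P/4$ on a ball of radius $r/C$, and so $r^4\le C\beta/c$. Taking for $r$ a large fixed multiple of $(\beta/c)^{1/4}$ therefore forces $|p(x)|\le P/2$. By induction,

$$|u|\le2^{-k}c\qquad\text{on }\{d>d_0+2kr\}.$$

The regularized control is thus exponentially small away from the jumps. However, it can vanish on an open subset of a component of $\Omega\setminus\Gamma$ only if it vanishes on the whole component. Indeed, near each of its zeros in $\Omega\setminus\Gamma$, the function $p$ solves $AA^*p+\frac c\beta p=0$ and is analytic.

**Remark 5.3.** Theorem 4.5 allows the jumps to move. Let $z_1,z_2$ have the form (5.1), and let $d$ be the distance to the union of their jump sets. Then $\mathcal N(z_1-z_2)\le d^{-2-n/2}\|z_1-z_2\|_{L^2}$. For $q\le\min(q_0,\frac14)$ we obtain

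$$\|u_1-u_2\|_{L^q}\le C\|z_1-z_2\|_{L^2},$$

where $C$ now also depends on $q$, $\alpha$ and $\sup_{s>0}|\{d<s\}|/s$.

The last example shows that a small exponent in Theorem 4.5 cannot be avoided. In particular, the $L^1$ contraction of the second order theory fails even up to a constant.

**Proposition 5.4.** *Let $A=-\Delta$ and $\alpha>0$. There are targets $z_1^s,z_2^s$ for which the solutions of (1.1) have effort one and satisfy*

$$\frac{\|u_1^s-u_2^s\|_{L^q}}{\|\mathcal N(z_1^s-z_2^s)\|_{L^q}}\to\infty\qquad\text{as }s\to0,\text{ for every }q>\tfrac12.$$

*Proof.* Define $\Phi(t)=e^t(\cos t+\sin t)$ for $t\le0$ and $\Phi(t)=(1+t)^2$ for $t\ge0$. Then $\Phi\in C^3(\mathbb R)$, $\Phi''''=-4\chi_{\{t<0\}}\Phi$, and $|\Phi|\le1$ on $(-\infty,0]$.

We may assume that $0\in\Omega$. Choose $\zeta,\psi\in C_c^\infty(\Omega)$ with disjoint supports such that $0\le\zeta\le1$, $\zeta=1$ near $0$, $\psi\ge0$ and $\int_\Omega\psi\,dx=1$. Put

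$$v=\tfrac14s^4\zeta\,\Phi(x_1/s),\qquad w=\chi_{\{x_1<0\}}\,\zeta\,\Phi(x_1/s).$$

Then $\|v\|_{L^1}=O(s^2)$. For small $s$ define

$$p_1=v+(\alpha-\|v\|_{L^1})\psi,\qquad p_2=\alpha\psi,\qquad u_1=\operatorname{sgn}p_1,\qquad u_2=u_1-w.$$

Wherever $w\ne0$, it has the sign of $v$ and modulus at most one. Hence $u_i\in\operatorname{sign}(p_i)$, and clearly $\|p_i\|_{L^1}=\alpha$. By Lemma 2.2, $u_i$ is the optimal control for $z_i=A^*p_i+A^{-1}u_i$, with effort one.

In $g=A(z_1-z_2)=\Delta^2v+w-\|v\|_{L^1}\Delta^2\psi$, the function $w$ cancels the term containing $\Phi''''$. The remaining terms satisfy

$$|g|\le C\big(s^2+s\,e^{x_1/s}\chi_{\{x_1<0\}}\big).$$

By Lemma 2.3(iii), $\|\mathcal N(z_1-z_2)\|_{L^q}=O(s^2)$ for $q<1$. For $q\ge1$, the maximal theorem bounds this norm by $C_q\|g\|_{L^{2q}}=O(s^{1+1/(2q)})$. On the other hand, $\|u_1-u_2\|_{L^q}=\|w\|_{L^q}\ge s^{1/q}/C_q$. The quotient therefore diverges for $q>\frac12$. □

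The two derivatives on the right-hand side of (1.5) are needed as well. In the same construction, take $p_1=p_2=\alpha\psi$, $u_1=\operatorname{sgn}\psi$ and $u_2=u_1+\zeta\sin(kx_1)$. As $k\to\infty$, the difference of the targets tends to zero in $H^r(\Omega)$ for every $r<2$, while $u_1-u_2$ does not tend to zero in measure.

## 6. Conclusion

Under Assumption 2.1, the size of the active set of the minimum effort problem is determined for every $L^2$ target by (1.3), and its location is restricted by (1.4). For the discontinuous targets of [8] and small $\alpha$, the unregularized controls are exactly sparse and are not bang-bang, while the regularized controls have exponentially small tails. Whether or not they are bang-bang, the controls depend Lipschitz continuously on the target in the sense of (1.5).

Our exponent $q_0$ is not explicit, and we do not know whether Theorem 3.4 holds for all $q<1/2$. The proof uses the Hölder continuity of $H^2$ functions, so parabolic equations and dimensions $n\ge4$ would require further arguments.

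## Appendix A. Proof of Lemma 3.1

Write $\|\cdot\|$ for the norm of $L^2(B_{2r}(x))$. Let $\psi\in Y$ be supported in $B_{2r}(x)$. The embedding $W^{2,2n/3}(\Omega)\subset C^{0,1/2}(\overline\Omega)$, Hölder's inequality on the support of $\psi$, and Assumption 2.1 give

$$[\psi]_{\overline\Omega}\le Cr^{(3-n)/2}\|A^*\psi\|,\qquad\|\psi\|_{L^\infty}\le Cr^{2-n/2}\|A^*\psi\|.\tag{A.1}$$

The second bound follows from the first because the extension of $\psi$ by zero has the same Hölder seminorm and is supported in a ball of radius $2r$.

Choose a smooth cutoff function $0\le\zeta\le1$ that equals one on $B_r(x)$, is supported in $B_{2r}(x)$, and satisfies $|D^k\zeta|\le Cr^{-k}$ for $k\le2$. Put

$$X=\|\zeta^2A^*v\|,\qquad m=r^{-2}\|v\|.$$

If $r>\operatorname{diam}\Omega$, then $\zeta=1$ on $\Omega$ and we set $\omega=0$. Otherwise we set $\omega=r^{-1}\zeta|\nabla v|+r^{-2}|v|$. In both cases, the product rule gives

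$$|A^*(\zeta^2v)-\zeta^2A^*v|\le C\omega,\qquad|A^*(\zeta^4v)-\zeta^4A^*v|\le C\zeta^2\omega.\tag{A.2}$$

For $r\le\operatorname{diam}\Omega$, integration by parts in $\langle A^*v,\zeta^2v\rangle$ and ellipticity yield

$$\|\zeta\nabla v\|^2\le C\big(X\|v\|+r^{-2}\|v\|^2\big).$$

Hence, in both cases,

$$\|\omega\|^2\le C(Xm+m^2),\qquad\|A^*(\zeta^2v)\|+\|A^*(\zeta^4v)\|\le C(X+m).\tag{A.3}$$

Now let $\tilde y\in Y$. Taking the inner product of (3.1) with $A^*(\zeta^4v)$ gives

$$\langle A^*v,A^*(\zeta^4v)\rangle+\int_\Omega\zeta^4|v||w|\,dx'=\langle f-\tilde y,A^*(\zeta^4v)\rangle+\langle A\tilde y,\zeta^4v\rangle.$$

By (A.1)–(A.3),

$$X^2+\int_\Omega\zeta^4|v||w|\,dx'\le CX(Xm+m^2)^{1/2}+C(X+m)\Big(\|f-\tilde y\|+r^{2-n/2}\|A\tilde y\|_{L^1(B_{2r}(x))}\Big).$$

We apply Young's inequality and take the infimum over $\tilde y$ to obtain

$$X^2+\int_\Omega\zeta^4|v||w|\,dx'\le C\big(m^2+r^{n+4}G_f(x,2r)^2\big)\le Cr^{n+4}e^2.$$

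This is the first estimate in (3.2). The second follows from (A.1) with $\psi=\zeta^2v$ and from (A.3).

Estimates (A.1) and (A.3) do not use (3.1), and they remain valid with $A$ in place of $A^*$. Applied to $\zeta^2\tilde y$, they give

$$|\tilde y(x)|\le Cr^{2-n/2}\big(\|A\tilde y\|+r^{-2}\|\tilde y\|\big).$$

Replacing $r$ by $r/2$ proves (3.3). □
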